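# Debiased Estimation of Nonlinear Panel Models with Arbitrary Fixed Effects and Unrestricted Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonlinear models for multi-dimensional panels, the bias of the fixed effects estimator can be of larger order than its standard deviation. The available corrections treat specific arrangements of fixed effects, require the panel dimensions to grow proportionally, and assume that units evolve independently. We construct a single estimator for all additive fixed effects designs. The only condition on the design is that its rank $p$ and the sample size $n$ satisfy $p=O(n/(\log n)^6)$. The regressors may respond in any way to the past outcomes of all units. We obtain valid confidence sets without any stationarity or mixing condition. The estimator is $\sqrt n$-consistent when the regressors have idiosyncratic variation, and it is asymptotically normal and efficient under a weak dependence condition. For dynamic probit and logit models of networks with $N$ nodes and sender-time, receiver-time and pair effects, a number of periods of order $(\log N)^6$ suffices, where previous results need order $N$.

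## 1 Introduction

Estimating many fixed effects biases the estimator of the common parameters, both through nonlinearity (Neyman and Scott 1948) and through feedback from past outcomes to current regressors (Nickell 1981). A heuristic of Fernández-Val and Weidner (2018) puts the bias at order $p/n$ when there are $p$ effects and $n$ observations. In two-dimensional panels with comparable dimensions, this is also the order of the standard deviation.

Stammann (2023) showed that the balance is lost in three dimensions. In a static logit model with effects $\alpha_{it}+\gamma_{jt}+\rho_{ij}$ the bias dominates, and she derived a correction for proportionally growing dimensions. She left dynamic models, further dimensions and short panels open. Czarnowske and Stammann (2025) extend the correction to M-estimators with predetermined regressors. They keep proportional growth, and they assume that the data are independent across pairs and mixing over time. However, network panels usually have far fewer periods than nodes. Moreover, regressors such as the lagged number of common partners, which appear in their application, depend on the histories of other pairs.

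In this paper, we allow any nonrandom fixed effects design of rank $p=O(n/(\log n)^6)$. There is no condition on the number of dimensions, the overlap between effects, missing cells, connectivity or leverage. The regressors need only be predetermined with respect to the history of the whole panel. The results cover probit and logit models, as well as least squares and Poisson pseudo-likelihood with bounded outcomes.

Our main finding is that the incidental parameter bias can be removed at this level of generality. We construct a score that equals a martingale at the true parameter, up to an asymptotically negligible error. This yields confidence sets that are valid under every feedback process (Theorem 1). The resulting estimator converges at rate $\sqrt n$ when the regressors have some idiosyncratic variation (Theorem 2). Under a weak dependence condition it is asymptotically normal and correctly centered, and its variance is the inverse of the profile information (Theorem 3). We verify this condition for network formation with state dependence, reciprocity and transitivity (Proposition 1).

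When $p$ is this close to $n$, no fixed power of $p/n$ is small relative to $n^{-1/2}$, so we do not expand the bias. Instead, we estimate the effect of each observation from later observations, and we multiply every score by a complex random weight $\lambda$ with $\mathbb E\lambda=1$ and $\mathbb E\lambda^j=0$ for all $j\ge2$. Together, these two devices cancel the bias at every order.

The large-$T$ approach is developed in Hahn and Newey (2004), Dhaene and Jochmans (2015) and Fernández-Val and Weidner (2016), among others. Higgins (2026) gives jackknife inference for a known bias structure. Bonhomme, Jochmans and Weidner (2024) and Bonhomme et al. (2026) construct moments that are orthogonal to any fixed order. Beyhum et al. (2026) obtain exponentially small bias in one-way panels without feedback to the covariates. Weidner and Zylkin (2021), Muris and Pakel (2025) and Dano, Graham and Sbai Sassi (2026) eliminate effects through special properties of Poisson or logit models. Mikusheva and Sølvsten (2025) study linear regression with many regressors and feedback.

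Several ingredients are borrowed. Our forward projections build on recursive residuals (Brown, Durbin and Evans 1975), forward orthogonal deviations (Arellano and Bover 1995) and online leverage scores (Cohen, Musco and Pachocki 2016). The instruments use online gradient descent (Zinkevich 2003) and kernel calibration (Vovk 2007). Novick and Stefanski (2002) use complex-valued simulation to correct for Gaussian measurement error. Our martingales are analytic in the sense studied by Garling (1988), and we control their real parts by the classical arguments for conjugate functions (Zygmund 1959). We are not aware of an earlier use of complex weights for the incidental parameter problem.

Section 2 defines the model and the estimator, and Section 3 states the results. Section 4 compares them with earlier work, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model and estimator

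### 2.1 Model

We list the observations $(y_s,x_s)$, $s=1,\dots,n$, in chronological order, breaking ties arbitrarily. Let $(\mathcal F_s)$ be a filtration to which $y_s$ is adapted. The model is
$$
\mathbb E[y_s\mid\mathcal F_{s-1}]=\mu(\eta_s),\qquad \eta_s=x_s^\top\beta^0+w_s^\top\phi^0. \tag{1}
$$
The regressors $x_s\in\mathbb R^K$ and the index $\eta_s$ are *predictable*, that is, $\mathcal F_{s-1}$-measurable. The matrix $w$ with rows $w_s^\top$ is nonrandom and has rank $p\ge1$. We write $P$ for the orthogonal projection on its column space.

The score of observation $s$ and its expected slope are
$$
\psi_s(\xi)=a(\xi)(y_s-\mu(\xi)),\qquad D_s=D(\eta_s),\qquad D=a\mu',
$$
for a known weight function $a$. For binary outcomes, $a=\mu'/(\mu(1-\mu))$ gives the likelihood score.

**Example 1 (Dynamic networks).** There are $N$ nodes and $T$ periods, and for $i\ne j$,
$$
y_{ijt}=\mathbb 1\{x_{ijt}^\top\beta^0+\alpha_{it}+\gamma_{jt}+\rho_{ij}\ge\epsilon_{ijt}\}.
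$$
The errors are independent with distribution function $\mu$. Typical regressors are $y_{ij,t-1}$, $y_{ji,t-1}$ and $N^{-1}\sum_k y_{ik,t-1}y_{kj,t-1}$. Here $p/n=O(1/N+1/T)$.

**Example 2 (More dimensions and missing cells).** A panel has dimensions $N_1,\dots,N_d$, such as exporter, importer, product and year, with effects for every combination of $d-1$ indices. Then $p/n\le\sum_j1/N_j$. Up to a constant, this bound survives any nonrandom deletion of cells that keeps a fixed fraction of them.

### 2.2 Debiased estimation

Let $B$ be a known bound on $|\eta_s|$, and set
$$
L=\log n,\qquad M=\log L,\qquad h=L^{-3.5},\qquad m=\lceil L^{1.1}\rceil .
$$
Under Assumption 1 below, there are constants $0<c_0\le1\le C_0$ such that $-\psi_s'$ and $D$ lie in $[c_0,C_0]$ on $[-B-2,B+2]$. There is also a $\delta_0>0$ such that $a$ and $\mu$ are holomorphic near the rectangle $|\operatorname{Re}\xi|\le B+2$, $|\operatorname{Im}\xi|\le\delta_0$. Put $\tau=1/(2C_0)$ and $r=1-\tau c_0$. We write $[\,\cdot\,]_b$ for the projection on the centered ball of radius $b$.

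**Step 1: Forward projections.** Lemma 1 constructs, from $w$ alone, strictly upper triangular $n\times n$ matrices $U_1,\dots,U_m$ and a set $G$ containing all but $o(n)$ observations. Each $U_k$ acts as a substitute for $P$ that fits observation $s$ from later observations only.

**Step 2: Instruments.** Let $H=P+U_mU_m^\top$. For $s=1,\dots,n$, compute
$$
\check\eta_s=\sqrt{n/p}\,\sum_{l<s}\Big(P_{sl}+\frac{x_s^\top x_l}{n}\Big)(y_l-\mu(\bar\eta_l)),\qquad \bar\eta_s=[\check\eta_s]_B,\qquad \hat D_s=D(\bar\eta_s),
$$
$$
\hat v_s=M\sum_{l<s}H_{sl}\hat D_lz_l,\qquad z_s=\mathbb 1\{s\in G\}\,[x_s-\hat v_s]_M. \tag{2}
$$
These quantities are predictable. The instrument $z_s$ is a one-sided version of the within-transformed regressor.

**Step 3: Complex-weighted score.** Draw $\lambda_s=4e^{\mathrm i\vartheta_s}$ independently of each other and of $\mathcal F_n$, where $\vartheta_s$ has density $(1+\frac12\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. Then
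$$
\mathbb E\lambda_s=1,\qquad \mathbb E\lambda_s^j=0\quad(j\ge2). \tag{3}
$$
Fix a twice continuously differentiable $\chi:\mathbb R\to[-B-2,B+2]$ that is the identity on $[-B-1,B+1]$, with $0\le\chi'\le1$ and $\chi''$ bounded. Extend it by $\chi(u+\mathrm iv)=\chi(u)+\mathrm i\chi'(u)[v]_{\delta_0}$. Define
$$
\bar\psi_s=\psi_s\circ\chi,\qquad \Psi_s(\xi)=\tau\{\lambda_s\bar\psi_s(\xi)+\chi(\xi)-\xi\}.
$$
The *run with offset* $o\in\mathbb R^n$ is the recursion
$$
e^0=0,\qquad f^k=e^{k-1}+\Psi(o+e^{k-1}),\qquad e^k=U_kf^k\qquad(k=1,\dots,m), \tag{4}
$$
where $\Psi$ acts coordinatewise. Let $e^k(\beta)$ and $f^k(\beta)$ denote the run with offset $x\beta$, so that $e^m_s(\beta)$ estimates $w_s^\top\phi^0$. With $\mathbb E_\lambda$ the expectation over the weights, the debiased score is
$$
g(\beta)=\frac1n\sum_sz_s\,\mathbb E_\lambda\big[\lambda_s\bar\psi_s(x_s^\top\beta+e^m_s(\beta))\big]. \tag{5}
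$$
It is real, because the law of the weights is invariant under conjugation.

**Step 4: Estimator.** Define
$$
\hat J=\frac1n\sum_s\hat D_sz_sx_s^\top,\qquad \hat\Sigma=\frac1n\sum_s\psi_s(\bar\eta_s)^2z_sz_s^\top .
$$
Start from the coefficient $\bar\beta$ on $x$ in the least-squares regression of $\bar\eta$ on $(x,w)$. Apply the update $\beta\mapsto\beta+\hat J^{-1}g(\beta)$ a total of $\lceil L\rceil$ times, and call the result $\hat\beta$. Pseudo-inverses are used where matrices are singular.

**Remark 1 (Computation).** The proofs tolerate errors that are uniformly $o_P(n^{-1/2})$ in the evaluations of $g$. The random average inside (5) is $O(M)$, so $n^2$ Monte Carlo draws per update suffice. The estimator can therefore be computed in polynomial time.

## 3 Asymptotic theory

### 3.1 Assumptions

The design and the distribution of the data may change with $n$, while $B$, $K$, $a$, $\mu$ and the set $\mathcal Y$ below are fixed.

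**Assumption 1 (Model and design).**

i) *Model:* Equation (1) holds, with $x_s$ and $\eta_s$ predictable and $w$ nonrandom.

ii) *Compactness:* $|x_s|$, $|\eta_s|$ and $|\beta^0|$ are at most $B$, and $y_s$ lies in a compact set $\mathcal Y$.

iii) *Score:* $a$ and $\mu$ are real-analytic on $\mathbb R$, with $a>0$ and $\mu'>0$. For each $y\in\mathcal Y$, the function $a(y-\mu)$ has a negative derivative.

iv) *Asymptotics:* $n\to\infty$ and $p\le Bn/(\log n)^6$.

**Remark 2 (Assumption 1).** Part i) places no restriction on how regressors depend on the past. The effects may also be random and respond to earlier outcomes, provided the index is predictable. Part iii) holds for logit, probit, least squares, and Poisson pseudo-likelihood. In Examples 1 and 2, part iv) holds when every dimension is at least of order $(\log n)^6$.

For point estimation, the regressors must vary. We call a sequence of random $n\times K$ arrays $u$ *diffuse* if, for some constant $C_u$,
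$$
\max_s|u_s|\le C_u\qquad\text{and}\qquad \mathbb E\Big|\sum_sc_su_s\Big|^2\le C_u|c|^2\quad\text{for every nonrandom }c\in\mathbb R^n .
$$
Bounded martingale differences are diffuse. So are bounded mean-zero arrays with uniformly summable covariances.

**Assumption 2 (Idiosyncratic variation).** There are a diffuse $u$ and a $c>0$ such that the smallest singular value of $u^\top x/n$ is at least $c$ with probability tending to one.

The array $u$ need not be known. In Example 1 with regressors $y_{ij,t-1}$ and $y_{ji,t-1}$, their innovations serve as $u$. Indeed, $u^\top x/n$ is then a diagonal matrix of average conditional variances plus $o_P(1)$. In that model, Assumption 2 holds for all bounded effects and all values of $\beta^0$.

For efficiency, let $\tilde x$ be the residual from the regression of $x$ on $w$ with weights $D_s$. The profile information is
$$
W=\frac1n\sum_sD_s\tilde x_s\tilde x_s^\top .
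$$

**Assumption 3 (Weak dependence).**

i) For every $\varepsilon>0$ there is a diffuse $u$ with $\limsup n^{-1}\mathbb E\sum_s|D_s\tilde x_s-u_s|^2\le\varepsilon$.

ii) $W-\overline W_n=o_P(1)$ for some $\mathcal F_0$-measurable $\overline W_n$, and the smallest eigenvalue of $W$ is at least some $c>0$ with probability tending to one.

### 3.2 Asymptotic distribution

Let $X_n=n^{-1/2}\sum_sz_s\psi_s(\eta_s)$. This is the moment one could compute if the effects were known, and it is a martingale.

**Theorem 1 (Debiased score).** *Let Assumption 1 hold. Then $\mathbb E|X_n|^2=O(1)$ and*
$$
\mathbb E\big|\sqrt n\,g(\beta^0)-X_n\big|^2=O(1/\log\log n).
$$
*For $\alpha\in(0,1)$, the set*
$$
\Big\{\beta:\ n\,g(\beta)^\top(I+\hat\Sigma)^{-1}g(\beta)\le\log\det(I+\hat\Sigma)+2\log(1/\alpha)\Big\} \tag{6}
$$
*contains $\beta^0$ with probability at least $1-\alpha-o(1)$.*

**Theorem 2 (Rate and asymptotic distribution).** *Let Assumptions 1 and 2 hold. Then*
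$$
\sqrt n(\hat\beta-\beta^0)=\hat J^{-1}X_n+o_P(1)=O_P(1).
$$
*Replacing $g(\beta)$ by $\hat J(\hat\beta-\beta)$ in (6) gives an ellipsoid of diameter $O_P(n^{-1/2})$ with the same coverage guarantee. If, in addition, $\hat\Sigma-\overline\Sigma_n=o_P(1)$ for $\mathcal F_0$-measurable symmetric matrices $\overline\Sigma_n$ with eigenvalues bounded below by a positive constant, then*
$$
\sqrt n\,\hat\Sigma^{-1/2}\hat J(\hat\beta-\beta^0)\xrightarrow{d}\mathcal N(0,I).
$$

**Theorem 3 (Efficiency).** *Let Assumptions 1 and 3 hold. Suppose that $\mathbb E[\psi_s(\eta_s)^2\mid\mathcal F_{s-1}]=D_s$, as is the case for binary likelihood scores. Then $\hat J-W=o_P(1)$ and*
$$
\sqrt n\,W^{1/2}(\hat\beta-\beta^0)\xrightarrow{d}\mathcal N(0,I).
$$

**Remark 3 (Theorems 1–3).** Theorem 1 holds along every sequence of models satisfying Assumption 1, and hence uniformly over designs and feedback processes. The set (6) is conservative because, under unrestricted feedback, the conditional variance of $X_n$ need not stabilize. By efficiency we mean attaining $W^{-1}$, the variance of the fixed effects maximum likelihood estimator in the regimes where it is asymptotically normal.

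### 3.3 Dynamic network formation

**Proposition 1 (Network panels).** *In Example 1, let Assumption 1 hold, and let the smallest eigenvalue of $x^\top(I-P)x/n$ be bounded away from zero with probability tending to one. Let $\mathcal A$ be $\mathcal F_0$-measurable, and let $(\varsigma_t)_{t\in\mathbb Z}$ be i.i.d. given $\mathcal A$, with a joint law that is invariant under relabeling of the nodes.*

*Suppose that for every $\varepsilon>0$ there are a lag $q$, not depending on $n$, and arrays*
$$
(x_t^\circ,\eta_t^\circ)=F(\mathcal A,\varsigma_t,\dots,\varsigma_{t-q})
$$
*with entries bounded by $B$, such that $F$ commutes with relabeling and $\limsup n^{-1}\mathbb E(|x-x^\circ|^2+|\eta-\eta^\circ|^2)\le\varepsilon$. Then Assumption 3 holds.*

**Remark 4 (Transitivity).** Take the three regressors of Example 1. Let $\mathcal A$ be an exchangeable array of pair effects. Let $\varsigma_t$ collect the sender effects, receiver effects and errors of period $t$, with the errors independent of all effects. The approximation condition then holds if
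$$
\sup\mu'\cdot(|\beta_1^0|+|\beta_2^0|+2|\beta_3^0|)<1 .
$$
To see this, restart the model from the empty network $q+1$ periods earlier, using the same shocks. The expected fraction of discordant links shrinks by the displayed factor in each period. Thus, with non-collinear regressors, $\hat\beta$ is efficient whenever $\min(N,T)$ is at least of order $(\log n)^6$.

## 4 Differences to previous results in the literature

### 4.1 Differences in conditions

| | Effects | Regressors | Number of effects |
|---|---|---|---|
| Fernández-Val and Weidner (2016) | two-way | predetermined, mixing, independent across units | $p\asymp n^{1/2}$ |
| Stammann (2023) | three-way | strictly exogenous | $p\asymp n^{2/3}$ |
| Czarnowske and Stammann (2025) | three-way | predetermined, mixing, independent across pairs | $p\asymp n^{2/3}$ |
| This paper | arbitrary | predetermined | $p=O(n/(\log n)^6)$ |

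Our conditions are stronger in some respects. We need analytic scores and bounded data. Also, Assumptions 2 and 3 ask for more than non-collinearity, and they exclude regressors that vary only slowly.

Persistence is an obstacle for any predictable instrument. If $x_{it}$ is a martingale in $t$, and $z_{it}$ is predictable with $\sum_tz_{it}=0$, then $\mathbb E\sum_tz_{it}x_{it}=\mathbb E[x_{iT}\sum_tz_{it}]=0$. When a better instrument is available, it can be used in (5). Lemma 6 i) gives $g(\beta^0)=O_P(n^{-1/2})$ for every bounded predictable instrument supported on $G$.

### 4.2 Differences in proofs

The three earlier papers in the table approximate the inverse of the incidental parameter Hessian entry by entry. That step depends on the arrangement of the effects. We use only operator norms and a determinant bound, which depends on $w$ through its rank.

Earlier proofs also use independence across units to bound remainder terms. Here, (3) makes every holomorphic function of the estimation error a martingale as observations are added. In particular, a remainder $R$ satisfies $\mathbb ER^2\approx0$, so that
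$$
\mathbb E(\operatorname{Re}R)^2\approx\mathbb E(\operatorname{Im}R)^2 .
$$
Conditional on the data, the imaginary part is a centered function of the independent weights. It can therefore be bounded with no knowledge of the dependence in the data.

## 5 Conclusion

A polylogarithmic number of observations per fixed effect suffices to remove the incidental parameter bias, for every additive design and under unrestricted feedback. The results are asymptotic, and the tuning sequences were chosen for the proofs. We have not studied finite-sample performance.

We do not claim that the exponent 6 is optimal. Some growth of $n/p$ is needed, since point identification can fail under feedback in panels of fixed length (Bonhomme, Dano and Graham 2023). Average partial effects and efficient estimation with persistent regressors are not covered.

# Appendix

## A Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for the operator norm. Products such as $\hat Dz$, $\lambda d$ and $\mathbb 1_Gv$ are taken row by row. Constants $C,c>0$ depend only on the fixed quantities in Assumption 1, unless another assumption is invoked, and $n$ is sufficiently large. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. The symbols $\mathbb P_\lambda$ and $\mathbb E_\lambda$ condition on $\mathcal F_n$, and negligible bounds for $\mathbb P_\lambda$ are uniform in the data and the offset.

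Without loss of generality, $w$ has $p$ orthonormal columns, so that $|\phi^0|\le C\sqrt n$. We put
$$
d_s^0=-\psi_s'(\eta_s),\qquad \delta=L^{-1.2},\qquad \delta_1=L^{-0.1}.
$$
Then $\mathbb E[d^0_s\mid\mathcal F_{s-1}]=D_s$ and $\delta^2/h=\delta_1/\delta=L^{1.1}$. The run with offset $\eta$ is the *oracle run*, denoted by $\tilde e^k,\tilde f^k$. Finally, $H_-$ is the strictly lower triangular part of $H$. Lemma 1 gives $\|H\|\le3$ and
$$
|H_-|^2\le3\operatorname{tr}H\le Cnh. \tag{7}
$$

## B Proofs of main text results

### B.1 Proof of Theorem 1

Lemma 2 ii) gives $|z|^2\le Cn$, so $\mathbb E|X_n|^2\le C$. By Lemma 6 i), the approximation follows if $\mathbb E\Lambda^2\le Cn/M$, where
$$
\Lambda=|U_m^\top(d^0z)|+M\delta_1\sqrt n .
$$
Write $d^0=\hat D+(D-\hat D)+(d^0-D)$. By Lemma 2, the first two terms contribute at most $Cn/M$ and $CM^2nL^{-3}$ to $\mathbb E|U_m^\top(d^0z)|^2$. The rows of $(d^0-D)z$ are martingale differences, so the third contributes at most $CM^2|U_m|^2\le CM^2nh$. This proves the bound.

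For coverage we use the method of mixtures (de la Peña, Klass and Lai 2004). Let
$$
\Sigma_n=n^{-1}\sum_sz_sz_s^\top\,\mathbb E[\psi_s(\eta_s)^2\mid\mathcal F_{s-1}].
$$
This matrix is bounded. Lemma 2 i) and a martingale variance bound give $\hat\Sigma-\Sigma_n=O_P(M^2L^{-3/2})=o_P(1)$.

For $|b|\le L$, the increments of $b^\top X_n$ are at most $CLM/\sqrt n$. A third-order expansion of their conditional moment generating functions gives
$$
\mathbb E\exp(b^\top X_n-b^\top\Sigma_nb/2)\le\exp(CL^3M^3/\sqrt n)=1+o(1).
$$
Integrate the exponential against the standard normal density in $b$. The region $|b|\le L$ gives a variable with mean at most $1+o(1)$. The remaining region gives $o_P(1)$, because $X_n$ is tight. The full integral equals
$$
\det(I+\Sigma_n)^{-1/2}\exp\{X_n^\top(I+\Sigma_n)^{-1}X_n/2\}.
$$
Replacing $(X_n,\Sigma_n)$ by $(\sqrt ng(\beta^0),\hat\Sigma)$ changes it by $o_P(1)$. By Markov's inequality, the result exceeds $1/\alpha$ with probability at most $\alpha+o(1)$. ∎

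### B.2 Proof of Theorem 2

We first show that, for some $c>0$,
$$
z^\top z/n\succeq cI\quad\text{with probability tending to one.} \tag{8}
$$
With $u$ from Assumption 2,
$$
u^\top x-u^\top z=\sum_{s\notin G}u_sx_s^\top+M(H_-^\top\mathbb 1_Gu)^\top\hat Dz+\sum_{s\in G}u_s(x_s-\hat v_s-z_s)^\top .
$$
The first term is $o(n)$ by Lemma 1, and the third is $O(n/M)$ by Lemma 2 ii). The second is $O_P(Mn\sqrt h)$ by diffuseness and (7). Hence $|u^\top zb|\ge cn$ for all unit vectors $b$, with probability tending to one. Since $|u|=O(\sqrt n)$, (8) follows. The rest of the proof uses Assumption 2 only through (8).

By (8) and Lemma 2 ii), with probability tending to one, $b^\top\hat Jb\ge c$ for all unit $b$, and so $\|\hat J^{-1}\|\le C$. On this event,
$$
cn\le(\hat Dzb)^\top xb\le C\sqrt n\,|(I-P)xb|+Cn/\sqrt M .
$$
Thus $|(I-P)xb|\ge c\sqrt n$, which gives $|\bar\beta-\beta^0|\le Cn^{-1/2}|\bar\eta-\eta|=O_P(L^{-3/2})$.

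Let $\beta^{(j)}$ be the iterates of Step 4. By Lemma 6 ii), there is a $\kappa_n=o_P(1)$ such that, with probability tending to one,
$$
|\beta^{(j+1)}-\beta^0-\hat J^{-1}g(\beta^0)|\le\kappa_n|\beta^{(j)}-\beta^0|+C/n\qquad\text{whenever }|\beta^{(j)}-\beta^0|\le M^{-2}.
$$
Since $g(\beta^0)=O_P(n^{-1/2})$, all iterates stay in this ball with probability tending to one. After $\lceil L\rceil-1$ updates the error is $O_P(n^{-1/2})$. The last update and Theorem 1 give the stated expansion.

In particular, $\sqrt n\hat J(\hat\beta-\beta^0)=X_n+o_P(1)$, so the coverage argument of B.1 applies to the ellipsoid. Under the additional condition, $\overline\Sigma_n^{-1/2}X_n$ is a martingale with increments $O(M/\sqrt n)$ and conditional variance $I+o_P(1)$. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) completes the proof. ∎

### B.3 Proof of Theorem 3

We show that $|z-\tilde x|=o_P(\sqrt n)$. Take $u$ from Assumption 3 i), and put
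$$
t=\mathbb 1_Gu/\hat D,\qquad q=z-t,\qquad v=x-\tilde x .
$$
Then $Pv=v$ and $|v|\le C\sqrt n$. For large $n$ we have $|t_s|\le M$, and the projection in (2) implies $|q_s|^2\le q_s^\top(x_s-\hat v_s-t_s)$. Outside $G$ both sides vanish. Multiplying by $\hat D_s$ and summing gives
$$
c_0|q|^2\le\langle\hat Dq,v\rangle-M\langle\hat Dq,H_-\hat Dq\rangle+\langle\hat Dq,\ \tilde x-t-MH_-\mathbb 1_Gu\rangle .
$$
Since $H\succeq P$, the first term is at most $\frac M2|H^{1/2}\hat Dq|^2+|v|^2/(2M)$. By (11) below, the first two terms therefore sum to at most $o(n)$.

Next, $M|H_-\mathbb 1_Gu|=o_P(\sqrt n)$ by (7). Lemmas 1 and 2 i) give $|\tilde x-t|\le C|D\tilde x-u|+o_P(\sqrt n)$. Therefore
$$
|z-\tilde x|\le C|D\tilde x-u|+o_P(\sqrt n),
$$
with $C$ independent of $u$. Letting $\varepsilon\to0$ proves the claim.

It follows that (8) holds and that $\Sigma_n=z^\top Dz/n=W+o_P(1)$. Since $\tilde x^\top Dx=nW$, we also have $\hat J=W+o_P(1)$. The result follows from B.2 with $\overline\Sigma_n$ equal to the symmetric part of $\overline W_n$, replaced by $I$ when its smallest eigenvalue is below $c/2$. ∎

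### B.4 Proof of Proposition 1

Extend $x_t^\circ$ and $\eta_t^\circ$ by zeros on the diagonal, and put $D_t^\circ=D(\eta_t^\circ)$. For a random $N\times N$ array $A$, let $\mathcal MA$ be $A-\mathbb E[A\mid\mathcal A]$ demeaned by rows and by columns. The operator $\mathcal M$ is an orthogonal projection in mean square, and it increases uniform bounds by a factor of at most 8. Put $\mathcal P=I-\mathcal M$.

Starting from $v_t=0$, apply the update $v_t\mapsto v_t+\tau\mathcal PD_t^\circ(x_t^\circ-v_t)$ a fixed number $j$ of times, and set $u_t=\mathcal MD_t^\circ(x_t^\circ-v_t)$. Each update contracts the root mean square of $\mathcal PD_t^\circ(x_t^\circ-v_t)$ by the factor $r$. The entries of $v_t$ and $u_t$ are bounded by a constant $C_j$ that does not depend on $q$. Hence, on the off-diagonal cells,
$$
\limsup n^{-1}\mathbb E|D(x-v)-u|^2\le Cr^{2j}+C_j\varepsilon. \tag{9}
$$
The array $v_t$ is the sum of row effects, column effects and an $\mathcal A$-measurable array that is the same for all $t$. Thus $Pv=v$.

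We next show that $u$ is diffuse, one regressor at a time. The array $u_t$ is exchangeable. Its off-diagonal row and column sums are $O(1)$, and their total is $O(N)$. Multiply $u_{12t}$ by the row and column sums of nodes 1 and 2 and take expectations. This shows that cells sharing exactly one node have covariance $O(1/N)$. Taking the expected square of the total then shows that disjoint cells have covariance $O(1/N^2)$.

The covariance matrix of the off-diagonal cells of $u_t$ therefore has bounded absolute row sums, and so a bounded operator norm. Given $\mathcal A$, the sequence $(u_t)$ is centered and $q$-dependent. Hence $u$ is diffuse.

Since $\tilde x$ is also the weighted residual of $x-v$,
$$
|\tilde x-(x-v)|\le C|PD(x-v)|\le C|Pu|+C|D(x-v)-u|,
$$
where $\mathbb E|Pu|^2=O(p)$. Choosing first $j$ large and then $\varepsilon$ small in (9) proves Assumption 3 i).

The same choices make $W$ arbitrarily close in $L^1$ to $n^{-1}\sum_su_su_s^\top/D_s^\circ$. This is an average of $T\to\infty$ bounded terms that are $q$-dependent given $\mathcal A$. Hence $W-\mathbb E[W\mid\mathcal A]=o_P(1)$. Finally, $W\succeq c_0\,x^\top(I-P)x/n$. ∎

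## C Intermediate results

### C.1 Forward projections

**Lemma 1.** *There are sets $\{1,\dots,n\}=G_0\supseteq\dots\supseteq G_m=G$ and strictly upper triangular real matrices $U_1,\dots,U_m$, determined by $w$, such that:*

i) *$\|U_k\|\le r^{-1/2}$, and all rows and columns of $U_k$ have norm at most $C\sqrt h$;*

ii) *the rows of $U_k$ outside $G_k$ and its columns outside $G_{k-1}$ vanish;*

iii) *$|U_kw\phi-\mathbb 1_{G_k}w\phi|\le C|\phi|/n$ for all $\phi$;*

iv) *at most $CnL^{-0.4}$ observations lie outside $G$.*

**Proof.** Given $G_{k-1}$, put $\Gamma_n=n^{-2}I_p$ and proceed through $s=n,\dots,1$. If $s\notin G_{k-1}$, set $\omega_s=0$. Otherwise, let $\omega_s$ be the largest number in $[0,1]$ with $\omega_s^2w_s^\top\Gamma_s^{-1}w_s\le h$. Define
$$
\dot w_s=\omega_sw_s,\qquad h_s=\dot w_s^\top\Gamma_s^{-1}\dot w_s,\qquad \Gamma_{s-1}=\Gamma_s+\dot w_s\dot w_s^\top,\qquad G_k=\{s:\omega_s=1\}.
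$$
Each $s\in G_{k-1}\setminus G_k$ has $h_s=h$, and $\prod_s(1+h_s)=\det\Gamma_0/\det\Gamma_n\le(1+n^2)^p$. Thus each stage removes at most $CpL/h$ observations. Summing over the $m$ stages gives iv).

Let $Q_{sl}=\mathbb 1\{l>s\}\,\dot w_s^\top\Gamma_s^{-1}\dot w_l$. The squared norm of row $s$ is at most $h_s$. By the Sherman–Morrison formula, the squared norm of column $l$ is
$$
\sum_{s<l}(1+h_s)\,\dot w_l^\top(\Gamma_s^{-1}-\Gamma_{s-1}^{-1})\dot w_l\le2h .
$$
The entry $(Qu)_s$ is the ridge prediction of $u_s$ from later observations. Adding observation $s$ raises the minimized ridge criterion by $(u_s-(Qu)_s)^2/(1+h_s)$. Hence $S=I-Q$ satisfies
$$
\sum_s\frac{(Su)_s^2}{1+h_s}=\min_\phi\big\{|u-\dot w\phi|^2+n^{-2}|\phi|^2\big\}. \tag{10}
$$
It follows that $\|S\|^2\le1+h\le1/r$ and $|S\dot w\phi|\le\sqrt2\,|\phi|/n$.

In particular, $\|(I-rS)^{-1}\|\le1/(1-\sqrt r)$. Put $\dot U=Q(I-rS)^{-1}$. The two factors commute, so $\dot U$ has rows and columns of norm at most $C\sqrt h$, and it is strictly upper triangular. The identity
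$$
|u-rSu|^2-r|u-Su|^2=(1-r)(|u|^2-r|Su|^2)\ge0
$$
shows that $\|\dot U\|\le r^{-1/2}$. Moreover, $I-\dot U=(1-r)(I-rS)^{-1}S$, so $|(I-\dot U)\dot w\phi|\le C|\phi|/n$. The matrix $U_k=\operatorname{diag}(\mathbb 1_{G_k})\,\dot U\operatorname{diag}(\omega)$ satisfies i)–iii). ∎

### C.2 Instruments

**Lemma 2.** *Let Assumption 1 hold.*

i) *$\mathbb E|\bar\eta-\eta|^2+\mathbb E|\hat D-D|^2\le CnL^{-3}$.*

ii) *For every realization of the data,*
$$
|z|^2\le Cn,\qquad |H^{1/2}\hat Dz|^2\le Cn/M,\qquad \sum_{s\in G}|x_s-\hat v_s-z_s|\le Cn/M,
$$
*and $b^\top\hat Jb\ge c_0|zb|^2/n-o(1)$ uniformly over unit vectors $b$.*

**Proof.** i) Put $\gamma=\sqrt{n/p}$, $q_s=(w_s,x_s/\sqrt n)$, $u_s=y_s-\mu(\bar\eta_s)$, $\theta=(\phi^0,\sqrt n\beta^0)$ and $\theta_s=\gamma\sum_{l<s}q_lu_l$. Then $\eta_s=q_s^\top\theta$ and $\check\eta_s=q_s^\top\theta_s$. Telescoping $|\theta_s-\theta|^2$ gives, for every realization,
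$$
\sum_su_s(\eta_s-\check\eta_s)\le\frac{|\theta|^2}{2\gamma}+\frac\gamma2\sum_su_s^2|q_s|^2\le C\sqrt{np}.
$$
The conditional mean of the $s$-th summand on the left is $(\mu(\eta_s)-\mu(\bar\eta_s))(\eta_s-\check\eta_s)\ge c(\eta_s-\bar\eta_s)^2$. Take expectations and use that $D$ is Lipschitz on $[-B,B]$.

ii) By (7), every array $t$ with $|t_s|\le2M$ satisfies
$$
M\langle\hat Dt,H_-\hat Dt\rangle=\tfrac M2|H^{1/2}\hat Dt|^2-O(M^3nh), \tag{11}
$$
and the last term is $o(n)$. Taking $t=zb$ gives
$$
n\,b^\top\hat Jb=\sum_s\hat D_s(b^\top z_s)\,b^\top(x_s-\hat v_s)+\tfrac M2|H^{1/2}\hat Dzb|^2-o(n).
$$
Each summand is at least $c_0(b^\top z_s)^2$, which proves the bound on $\hat J$. The left side is at most $C\sqrt n|zb|$. Hence $|zb|^2\le Cn$, and both nonnegative terms on the right are at most $Cn$.

Summing over a basis of vectors $b$ gives $\sum_sz_s^\top(x_s-\hat v_s)\le Cn$. The terms are nonnegative, and they equal $M|x_s-\hat v_s|$ whenever $s\in G$ and $z_s\ne x_s-\hat v_s$. This proves the remaining bound. ∎

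### C.3 The recursion conditional on the data

Lemmas 3 and 4 i) use only property i) of Lemma 1. They therefore remain true if some columns of the $U_k$ are set to zero.

The function $\bar\psi_s$ is bounded and Lipschitz on $\mathbb C$. For real $\bar\xi_1,\bar\xi_2$, define the slope
$$
d_s(\bar\xi_1,\bar\xi_2)=-\int_0^1\bar\psi_s'(\bar\xi_2+t(\bar\xi_1-\bar\xi_2))\,dt .
$$
It is bounded and Lipschitz, and $d_s(\eta_s,\eta_s)=d_s^0$.

**Lemma 3 (Contraction).**

i) *If $|\xi_j-\bar\xi_j|\le\varepsilon\le\delta_0$ for $j=1,2$, then, with $d_s=d_s(\bar\xi_1,\bar\xi_2)$ and some $A_s\in[0,r]$,*
$$
\bar\psi_s(\xi_1)-\bar\psi_s(\xi_2)=-(d_s+O(\varepsilon))(\xi_1-\xi_2),
$$
$$
\xi_1-\xi_2+\Psi_s(\xi_1)-\Psi_s(\xi_2)=\{A_s-\tau(\lambda_s-1)d_s+O(\varepsilon)\}(\xi_1-\xi_2). \tag{12}
$$

ii) *For $k\le k_0\le m$, let $\Theta_k$ be diagonal with entries of the form in braces in (12), with slope vector $d^k$ and $\varepsilon\le2\delta_1$. Suppose that*
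$$
\|U_k\operatorname{diag}((\lambda-1)d^k)U_{k-1}\|\le\delta\qquad(2\le k\le k_0). \tag{13}
$$
*If $F^k=\Theta_k\Delta^{k-1}+q^k$ and $\Delta^k=U_kF^k+\tilde q^k$ with $|q^k|,|\tilde q^k|\le\iota$, then*
$$
|F^k|+|\Delta^k|\le C(r^{k/4}|\Delta^0|+\iota)\qquad(k\le k_0).
$$

iii) *If the bounded real vectors $d^k$ do not depend on $\lambda$, then (13) fails with negligible $\mathbb P_\lambda$-probability.*

**Proof.** i) On the segment $\xi(t)$ from $\xi_2$ to $\xi_1$, the imaginary part is at most $\varepsilon$ in absolute value. Thus $\frac{d}{dt}\chi(\xi(t))=(\chi'(\operatorname{Re}\xi(t))+O(\varepsilon))(\xi_1-\xi_2)$. Since $\chi'$ and $\psi_s'$ are Lipschitz, we may evaluate the derivatives on the real segment from $\bar\xi_2$ to $\bar\xi_1$ at a cost of $O(\varepsilon)$. Integration gives both formulas, with
$$
A_s=1-\tau\int_0^1\{-\psi_s'(\chi)\chi'+1-\chi'\}\,dt .
$$
The integrand is a convex combination of $-\psi_s'$ and 1, so it lies in $[c_0,C_0]$.

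ii) We have $|F^k|\le C|\Delta^{k-1}|+\iota$. For $k\ge2$, substitute $\Delta^{k-1}=U_{k-1}F^{k-1}+\tilde q^{k-1}$ in the part of $U_k\Theta_k\Delta^{k-1}$ that contains $\lambda-1$. By (13),
$$
|\Delta^k|\le(\sqrt r+C\delta_1)|\Delta^{k-1}|+C\delta|\Delta^{k-2}|+C\iota .
$$
Since $\delta,\delta_1\to0$, the claim follows by induction.

iii) We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). For independent centered $n\times n$ matrices with $\|Z_s\|\le b$ and $\|\sum\mathbb EZ_sZ_s^*\|,\|\sum\mathbb EZ_s^*Z_s\|\le v$, it states that
$$
\mathbb P\Big(\Big\|\sum_sZ_s\Big\|\ge\delta\Big)\le2n\exp\Big(-\frac{\delta^2/2}{v+b\delta/3}\Big).
$$
Let $Z_s$ be $(\lambda_s-1)d_s^k$ times the product of column $s$ of $U_k$ and row $s$ of $U_{k-1}$. By Lemma 1 i), $b,v\le Ch$. The bound is thus $2n\exp(-cL^{1.1})$, and we sum it over $k$. ∎

The density of $\vartheta_s$ is symmetric and bounded below. We may therefore represent $\vartheta_s$ as an odd Lipschitz function of a standard normal variable $\zeta_s$. Replacing $\zeta$ by $-\zeta$ conjugates the weights and every run.

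We use the following fact. Let $Z=-Z\subseteq\mathbb R^n$, and let $F:Z\to\mathbb C$ be $\ell$-Lipschitz with $F(-\zeta)=\overline{F(\zeta)}$. Then there is a *real* number $F_0$ such that
$$
\mathbb P_\lambda(\zeta\in Z,\ |F-F_0|>t)\le4e^{-t^2/(4\ell^2)},\qquad \mathbb E_\lambda[(\operatorname{Im}F)^2\mathbb 1_Z]\le\ell^2. \tag{14}
$$
To see this, extend the real and imaginary parts to $\ell$-Lipschitz functions on $\mathbb R^n$. Replace the second extension by its odd part, which has mean zero and still agrees with $\operatorname{Im}F$ on $Z$. Then apply the Gaussian concentration and Poincaré inequalities.

**Lemma 4 (Concentration and comparison of runs).** *Fix the data.*

i) *For every real offset, there are real vectors $\bar e^k$ and a symmetric set $Z$ with negligible complement such that, on $Z$, $\max_k|e^k-\bar e^k|_\infty\le\delta$ and $f^m$ is $C$-Lipschitz in $\zeta$.*

ii) *For every $\beta$, we have $|f^m(\beta)-f^m(\beta^0)|\le C\sqrt n|\beta-\beta^0|$ outside an event of negligible $\mathbb P_\lambda$-probability.*

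iii) *Outside such an event, $|e^m(\beta^0)-\mathbb 1_Gw\phi^0-\tilde e^m|\le Cn^{-1/2}$.*

**Proof.** i) Set $\bar e^0=0$, and suppose that $\bar e^0,\dots,\bar e^{k-1}$ have been defined. For $j\le k$, let $d^j=d(o+\bar e^{j-1},o+\bar e^{j-1})$. Let $Z_k$ be the symmetric set on which $|e^j-\bar e^j|_\infty\le\delta$ for $j<k$ and (13) holds with $k_0=k$.

Compare the runs at two points $\zeta,\zeta'\in Z_k$. Lemma 3 ii) applies with $\Delta^0=0$ and $\tilde q^j=0$. The term $q^j$ comes from the change of weights, and its norm is at most $C|\zeta-\zeta'|$ because $\bar\psi$ is bounded. Hence $f^k$ is $C$-Lipschitz on $Z_k$, with $C$ independent of $k$.

Each coordinate of $e^k=U_kf^k$ is therefore $C\sqrt h$-Lipschitz on $Z_k$. By (14), there is a real vector $\bar e^k$ with
$$
\mathbb P_\lambda(\zeta\in Z_k,\ |e^k-\bar e^k|_\infty>\delta)\le4n\exp(-cL^{1.1}).
$$
Summing over $k$ and using Lemma 3 iii) proves i).

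ii) Apply i) to both runs, and let $d^k$ be the slopes between the real centers of their arguments. Outside a negligible event, Lemma 3 ii) applies to the difference of the runs, with $\Delta^0=0$, $q^k=(\Theta_k-I)x(\beta-\beta^0)$ and $\tilde q^k=0$.

iii) Define $\Theta_k$ in the same way for the offsets $x\beta^0$ and $\eta$. Put $\Delta^k=e^k(\beta^0)-\mathbb 1_{G_k}w\phi^0-\tilde e^k$. On $G_{k-1}$, the two arguments of $\Psi$ at stage $k$ differ by $\Delta^{k-1}$. By Lemma 1 ii),
$$
\Delta^k=U_k\Theta_k\Delta^{k-1}+(U_kw\phi^0-\mathbb 1_{G_k}w\phi^0).
$$
The last term has norm at most $Cn^{-1/2}$. Since $|\Delta^0|\le C\sqrt n$ and $r^{m/4}\le1/n$, Lemma 3 ii) gives the claim. ∎

### C.4 Analytic martingales

In Lemmas 5 and 6 i), $z$ may be any predictable array with $|z_s|\le M$ that vanishes outside $G$. We treat one column at a time, and define
$$
R=\sum_sz_s\lambda_s\{\bar\psi_s(\eta_s+\tilde e_s^m)-\psi_s(\eta_s)\}.
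$$
Note that $|R|\le CnM$.

**Lemma 5.** *Under Assumption 1, both $\mathbb P(|\tilde e^m|_\infty>2\delta_1)$ and $|\mathbb ER^2|$ are negligible.*

**Proof.** Let $\mathcal H_s=\mathcal F_s\vee\sigma(\lambda_1,\dots,\lambda_s)$. Let $U_k^{[s]}$ be $U_k$ with all columns after $s$ set to zero, and let $e^{k,s}$ be the oracle run with these matrices. This run is $\mathcal H_s$-measurable. By strict triangularity, it vanishes at all coordinates $l\ge s$. Also, $e^{k,0}=0$ and $e^{k,n}=\tilde e^k$.

Let $\sigma$ be the first $s$ at which one of the following events occurs, and $\sigma=\infty$ if none does:

(a) $\max_k|\operatorname{Re}e^{k,s}|_\infty>\delta_1$;

(b) $\max_k|\operatorname{Im}e^{k,s}|_\infty>\delta$;

(c) condition (13), with $k_0=m$, fails for the matrices $U_k^{[s]}$ and the slopes $d^k=d^0$.

This is a stopping time. By Lemmas 4 i) and 3 iii), applied conditional on the data, the probability that (b) or (c) ever occurs is negligible.

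*One step.* Observation $s$ enters $e^{k,s}$ only through the number $\omega_s=\lambda_s\psi_s(\eta_s)$. More precisely, $e^{k,s}=\Phi^k(\omega_s)$, where $\Phi^0=0$ and
$$
\Phi^k(\omega)=U_k^{[s-1]}\{\Phi^{k-1}(\omega)+\Psi(\eta+\Phi^{k-1}(\omega))\}+\tau\omega\,(U_k)_{\cdot s}.
$$
The functions $\Phi^k$ are $\mathcal H_{s-1}$-measurable, and $\Phi^k(0)=e^{k,s-1}$.

Fix a constant $C_1$ larger than the bound on $|\omega_s|$. On $\{\sigma\ge s\}$, we claim that
$$
|\Phi^k(\omega)-\Phi^k(0)|\le C\sqrt h\le\delta\qquad\text{for all }k\text{ and all }|\omega|\le C_1. \tag{15}
$$
If this holds before stage $k$, all arguments of $\Psi$ up to that stage are within $2\delta_1$ of $\eta$. Event (c) has not occurred at $s-1$. Lemma 3 ii) therefore applies with $\Delta^0=0$ and $\iota=C\sqrt h$, which proves (15) at stage $k$.

The arguments thus stay in the region where $\chi$ is the identity. Hence each $\Phi^k$ is holomorphic on $|\omega|<C_1$.

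*Martingale property.* We have $\mathbb E[\omega_s^j\mid\mathcal H_{s-1}]=0$ for every $j\ge1$. For $j=1$ this follows from (1), and for $j\ge2$ from (3). By its power series, every $\mathcal H_{s-1}$-measurable holomorphic function $F$ on the disc satisfies
$$
\mathbb E[F(\omega_s)\mid\mathcal H_{s-1}]=F(0). \tag{16}
$$
Thus $\cosh(e_l^{k,s\wedge\sigma}/(2\delta))$ is a bounded martingale in $s$ with mean one. By (15), $|\operatorname{Im}e_l^{k,s\wedge\sigma}|\le2\delta$. Since $\operatorname{Re}\cosh(u+\mathrm iv)=\cosh u\cos v\ge\frac12\cosh u$ for $|v|\le1$, we obtain
$$
\mathbb P(|\operatorname{Re}e_l^{k,n\wedge\sigma}|>\delta_1)\le4\exp(-\delta_1/(2\delta)).
$$
A union bound over $k$ and $l$ shows that $\mathbb P(\sigma\le n)$ is negligible. This proves the first claim.

Let $R_s$ be $R$ with $e^{m,s}$ in place of $\tilde e^m$. Only the terms with index below $s$ contribute to it. On $\{\sigma\ge s\}$, it is an $\mathcal H_{s-1}$-measurable holomorphic function of $\omega_s$ whose value at zero is $R_{s-1}$. By (16), $\mathbb ER_{n\wedge\sigma}^2=0$. Hence $|\mathbb ER^2|\le Cn^2M^2\,\mathbb P(\sigma\le n)$. ∎

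### C.5 Expansion of the score

**Lemma 6.** *Let Assumption 1 hold, and put $\Lambda=|U_m^\top(d^0z)|+M\delta_1\sqrt n$.*

i) *$\mathbb E|ng(\beta^0)-\sum_sz_s\psi_s(\eta_s)|^2\le C\,\mathbb E\Lambda^2$.*

ii) *For the instruments (2), there is an $\varepsilon_n=o_P(1)$ such that, with probability tending to one and simultaneously for all $|\beta-\beta^0|\le1$,*
$$
|g(\beta)-g(\beta^0)+\hat J(\beta-\beta^0)|\le(\varepsilon_n+CM|\beta-\beta^0|)\,|\beta-\beta^0|+1/n .
$$

**Proof.** Fix the data. Let $Z^*$ be the part of the set in Lemma 4 i) for the oracle run on which
$$
|\tilde e^m|_\infty\le2\delta_1\qquad\text{and}\qquad|U_m^\top((\lambda-1)d^0z)|\le\delta_1\sqrt n .
$$
The last norm is $CM$-Lipschitz in $\zeta$ and has mean at most $CM\sqrt{nh}$, so its bound fails with negligible probability. By Lemma 5, $\mathbb P_\lambda(\zeta\notin Z^*)\le\pi_n$ for a random variable $\pi_n$ with negligible mean. The set $Z^*$ is symmetric, and on it $|U_m^\top(\lambda d^0z)|\le\Lambda$.

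i) For $\zeta,\zeta'\in Z^*$, Lemma 3 i) gives
$$
R(\zeta)-R(\zeta')=\sum_sz_s(\lambda_s-\lambda_s')\,O(\delta_1)-\sum_sz_s\lambda_s(d_s^0+O(\delta_1))\big(U_m\{\tilde f^m(\zeta)-\tilde f^m(\zeta')\}\big)_s .
$$
Since $\tilde f^m$ is $C$-Lipschitz and $|z|\le M\sqrt n$, the function $R$ is $C\Lambda$-Lipschitz on $Z^*$. By (14), $\mathbb E_\lambda(\operatorname{Im}R)^2\le C\Lambda^2+Cn^2M^2\pi_n$. Lemma 5 now yields
$$
\mathbb E(\operatorname{Re}R)^2=\mathbb E(\operatorname{Im}R)^2+\operatorname{Re}\mathbb ER^2\le C\,\mathbb E\Lambda^2 .
$$
By Lemma 4 iii), $ng(\beta^0)=\sum_sz_s\psi_s(\eta_s)+\mathbb E_\lambda\operatorname{Re}R+O(M)$. Jensen's inequality proves i).

ii) Fix $\beta$. Put $b=\beta-\beta^0$, $\xi=x\beta+e^m(\beta)$ and $\xi^0=x\beta^0+e^m(\beta^0)$. Work on $Z^*$, and outside the negligible events of Lemma 4 for these two runs. Then the imaginary parts of $\xi$ and $\xi^0$ are at most $\delta$ in absolute value, and
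$$
\xi-\xi^0=xb+U_mF\quad\text{with }|F|\le C\sqrt n|b|,\qquad |\mathbb 1_G(\xi^0-\eta)|\le C\delta_1\sqrt n .
$$
Apply Lemma 3 i) with centers $\operatorname{Re}\xi_s$ and $\operatorname{Re}\xi_s^0$. It gives $\bar\psi_s(\xi_s)-\bar\psi_s(\xi_s^0)=-\check d_s(\xi_s-\xi_s^0)$, where $|\mathbb 1_G(\check d-d^0)|\le C\sqrt n(\delta_1+|b|)$. Therefore
$$
\Big|\sum_sz_s\lambda_s\{\bar\psi_s(\xi_s)-\bar\psi_s(\xi_s^0)+d_s^0x_s^\top b\}\Big|\le C(\Lambda+M\sqrt n|b|)\sqrt n|b| .
$$
On the excluded events, the left side is at most $CnM$.

Take $\mathbb E_\lambda$ and divide by $n$. The excluded events contribute at most $CM\pi_n$ plus a negligible term. This bound does not depend on $\beta$, and it is below $1/n$ with probability tending to one. The claim follows with
$$
\varepsilon_n=C\Lambda/\sqrt n+\|z^\top(d^0-\hat D)x\|/n .
$$
The first term is $o_P(1)$ by the bound on $\mathbb E\Lambda^2$ in B.1, which uses only Lemmas 1 and 2. The second is $o_P(1)$ by Lemma 2 i) and the martingale difference property of $d^0-D$. ∎
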